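\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\qA}{\overline{A}}
\newcommand{\qy}{\overline{y}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\xs}{x^{\star}}
\newcommand{\DA}{\Delta_A}
\newcommand{\Dy}{\Delta_y}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cone}{\mathcal{C}_k}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Limits of sparse linear regression from perturbed data under matrix design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the support of a $k$-sparse vector in $\R^n$, with non-zero magnitudes in $[c,d]$ and $d\geq 2c$, from $m$ linear measurements. The matrix has unit-norm columns, and each entry of the output and of the matrix is subject to an error of at most $\Dy$ and $\DA$, respectively. The guarantee of Fosson, Cerone, and Regruto requires $\Delta:=\Dy+kd\DA=O(c/(k\sqrt m))$. We prove that, if the matrix can be designed, $2\leq n/m\leq k^{o(1)}$, and $m\geq Ck\log(n/m)$, then the largest tolerable $\Delta$ is $c\,k^{-o(1)}/(1+k/\sqrt m)$, and one linear program attains this order. Conversely, for $n\geq 2m$, no matrix and no decoder tolerate more than $O(c/(\log k+k/\sqrt m))$, even if the signs are known. For bounded $n/m$ and $k\geq m^{1/2+\eta}$ with fixed $\eta>0$, the two bounds agree up to a constant.
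\end{abstract}

\section{Introduction}\label{sec:intro}
In a linear regression $y=Ax$, the matrix $A\in\R^{m,n}$ is often known no better than the output $y\in\R^m$, because both are measured or stored with finite precision. This errors-in-variables situation is classical in system identification \cite{sod07}. When no distribution is available for the errors, one assumes that each of them is unknown but bounded. Quantization is the typical example \cite{cer19}.

Fosson, Cerone, and Regruto \cite{fos20} study this model for $m<n$ and for a $k$-sparse vector whose non-zero magnitudes lie in $[c,d]$. They estimate the signs by $\ell_2$ regularization, and then solve a linear program (LP) in the selected orthant. Let $\Dy$ and $\DA$ bound the errors on the entries of $y$ and $A$, let the observed matrix have unit-norm columns, and set
\begin{equation}\label{eq:Delta}
\Delta:=\Dy+kd\,\DA .
\end{equation}
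Their theorem on exact support recovery \cite[Theorem 2]{fos20} needs correct signs, an incoherence condition, and a bound on the errors which implies
\begin{equation}\label{eq:source}
\Delta\leq \frac{c}{4k\sqrt m}.
\end{equation}

Other analyses allow $\Delta$ of order $c/\sqrt m$ \cite{can06,ros10}. Those based on the Euclidean error cannot go beyond order $c/\sqrt k$ for any matrix, see Remark \ref{rem:euclid}. Without compression, on the other hand, the identity matrix tolerates every $\Delta<c/2$. This leaves open how much of the loss is due to the matrices and to the analysis, and how much is caused by the compression itself.

\subsection{Contribution}
We answer this question up to a subpolynomial factor when the compression ratio $\rho:=n/m$ is subpolynomial in $k$. Let $\Delta^\star$ be the largest level at which some matrix with unit-norm columns and some decoder recover every support. Assume $d\geq2c$, $\rho\geq2$, and $m\geq Ck\log\rho$, where $C$ is an absolute constant. If $\rho=k^{o(1)}$ as $k\to\infty$, we prove that
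\begin{equation}\label{eq:main}
\Delta^\star=\frac{c\,k^{-o(1)}}{1+k/\sqrt m}.
\end{equation}
Thus, the factor $k\sqrt m$ in \eqref{eq:source} can be replaced by essentially $1+k/\sqrt m$, and by nothing smaller. At $k=\sqrt m$, the gain is $m^{1-o(1)}$ over \eqref{eq:source}, and $m^{1/4-o(1)}$ over the level $c/\sqrt k$.

The result has two parts. First, we construct matrices for which one LP, with no information on the signs, attains \eqref{eq:main}, see Theorem \ref{thm:upper}. Second, we prove that $\Delta^\star\leq Cc/(\log k+k/\sqrt m)$, even when the signs are given, see Theorem \ref{thm:lower}. The term $\log k$ shows that the factor $k^{-o(1)}$ cannot be dropped: halving the number of measurements already costs an unbounded factor, however large $m$ is compared with $k$.

The bounds agree up to a constant when $\rho$ is bounded and $k\geq m^{1/2+\eta}$ for a fixed $\eta>0$. For arbitrary $\rho\geq 2$, they agree up to a factor $O((\log n)^{3/2})$ when $k\geq m^{3/4}$. The positive results require the freedom to choose the matrix, while the impossibility result applies to every matrix with unit-norm columns and $n\geq2m$.

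Section \ref{sec:ps} states the problem and reviews earlier work. Section \ref{sec:design} describes the decoder and the matrix, and Section \ref{sec:analysis} contains the two theorems and their proofs. Section \ref{sec:level} derives the bounds on $\Delta^\star$, and Section \ref{sec:con} lists what remains open.

\section{Problem statement}\label{sec:ps}
Throughout, $C$ denotes an absolute constant, which may change from line to line, and logarithms are natural. For a matrix $M$, we write $M_j$ for its $j$th column, $M^i$ for its $i$th row, and $\|M\|_{\max}$ for the largest magnitude of an entry. We call $M$ \emph{normalized} if $\|M_j\|_2=1$ for all $j$.

Let $\X\subset\R^n$ be the set of vectors with at most $k$ non-zero components, each with magnitude in $[c,d]$, where $c>0$. An unknown $\xt\in\X$ generates $y=A\xt$, and we observe
\[
\qy=y+\delta_y,\qquad \qA=A+\delta_A,\qquad \|\delta_y\|_\infty\leq\Dy,\qquad \|\delta_A\|_{\max}\leq\DA .
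\]
As in \cite{fos20}, the bounds $\Dy,\DA$ are known and $\qA$ is normalized. The rows of $\delta_A$ can be chosen independently. Hence, a vector $x$ is \emph{consistent} with the data, i.e., it can have generated them, if and only if
\begin{equation}\label{eq:op}
\|\qy-\qA x\|_\infty\leq\Dy+\DA\|x\|_1 .
\end{equation}
This is the Oettli--Prager criterion \cite{oet64}. For $x\in\X$, the right-hand side is at most $\Delta$.

We fix, arbitrarily, the proportion in which the two terms of \eqref{eq:Delta} contribute to $\Delta$; none of our bounds depends on it. The \emph{critical level} $\Delta^\star$ is the supremum of the values $\Delta$ for which there exist a normalized $\qA\in\R^{m,n}$ and a decoder that returns the support of every $\xt\in\X$ from every $\qy$ consistent with it.

We study $\Delta^\star$ through two measures of noise amplification. Let $\cone$ be the set of $w\in\R^n$ such that $\|w_{S^c}\|_1\leq\|w_S\|_1$ for some $S$ with $|S|\leq k$. We define
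\begin{equation}\label{eq:Lambda}
\Lambda_k(\qA):=\sup_{\substack{w\neq0\\ k\text{-sparse}}}\frac{\|w\|_\infty}{\|\qA w\|_\infty}
\;\leq\;
\Lambda_k^+(\qA):=\sup_{\substack{w\neq0\\ w\in\cone}}\frac{\|w\|_\infty}{\|\qA w\|_\infty},
\end{equation}
where the value $+\infty$ is allowed. Taking a coordinate vector for $w$ gives $\Lambda_k(\qA)\geq1/\|\qA\|_{\max}\geq1$. In particular, a matrix with entries $\pm1/\sqrt m$ has amplification at least $\sqrt m$, so the choice of the matrix matters.

The closest earlier results are the following. Rosenbaum and Tsybakov \cite{ros10} minimize the $\ell_1$ norm subject to \eqref{eq:op} with $\Dy=0$. For coherence $O(1/k)$, their Theorem 1 gives amplification $O(\sqrt m)$ in our normalization. The same order follows from the restricted isometry property \cite{can06}; see \cite{her10} for perturbed matrices. The works \cite{jac11,dir18} treat $\ell_p$ and $\ell_\infty$ constraints on the noise for random matrices, and bound the error in norms at least as large as the Euclidean one.

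As to componentwise errors, Juditsky and Nemirovski \cite{jud11a,jud11b} analyze a given matrix through an approximate left inverse, and observe that such certificates are limited to $k=O(\sqrt m)$. We use approximate left inverses both in the construction and in the lower bound. Recently, Chen, Li, Tian, and Zhu \cite{che26} found a threshold at $m\approx k^2$ for componentwise recovery under adversarial noise. They compare the error with $\|A^T\delta_y\|_\infty$, which is a different benchmark from $\|\delta_y\|_\infty$. To our knowledge, the minimum of \eqref{eq:Lambda} over normalized matrices has not been determined before.

\section{Decoder and matrix design}\label{sec:design}
The matrix has two blocks. The first one estimates each component from few measurements, with a small interference from the other components. The second one controls the $\ell_1$ norm of the error, and hence the total interference.

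\subsection{Recovery via one linear program}
We use the LP
\begin{equation}\label{eq:lp}
(\xs,t^\star)\in\operatorname*{argmin}_{x\in\R^n,\;t\in\R}\; t
\quad\text{s. t.}\quad \|x\|_1\leq t,\quad \|\qy-\qA x\|_\infty\leq\Dy+\DA t .
\end{equation}
This is a form of the estimator of \cite{ros10}, and we do not claim it as new.

If $\qA$ has rank $m$, then $\xs$ minimizes the $\ell_1$ norm over the non-convex set \eqref{eq:op}, which is the problem posed in \cite{fos20}. It is enough to check that $\|\xs\|_1=t^\star$. If not, take $x^0$ with $\qA x^0=\qy$. For small $\theta>0$, the pair $((1-\theta)\xs+\theta x^0,(1-\theta)t^\star)$ is feasible and has a smaller cost. Thus, no preliminary estimate of the signs is required.

\subsection{Componentwise estimation via tensor products}\label{sec:tensor}
We say that $(\Phi,B)$ is an \emph{$(L,\eps)$-pair} if
\begin{equation}\label{eq:pair}
\|\Phi_j\|_2\leq1\ \text{ and }\ \|B^j\|_1\leq L\ \text{ for all }j,\qquad \|B\Phi-I\|_{\max}\leq\eps .
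\end{equation}
For such a pair, every $w$ satisfies
\begin{equation}\label{eq:pairbound}
\|w\|_\infty\leq L\|\Phi w\|_\infty+\eps\|w\|_1 .
\end{equation}
We want $\eps$ to be polynomially small while $L$ stays subpolynomial.

The starting point is the matrix of DeVore \cite{dev07}. Let $p$ be a prime, $g\geq1$ an integer, and $\nu\leq p^{g+1}$ a positive multiple of $p$. Choose a set of $\nu$ polynomials over $\mathbb F_p$, of degree at most $g$, that is closed under the addition of constants. Define $F\in\{0,1\}^{p^2,\nu}$ by setting $F_{(a,b),f}=1$ if and only if $f(a)=b$, and put
\[
E_0:=I-\tfrac1pF^TF\in\R^{\nu,\nu}.
\]
Given an integer $R\geq1$, we define, for $r=1,\dots,R$,
\begin{equation}\label{eq:levels}
\Phi_{(r)}:=E_0^{\otimes(r-1)}\otimes\frac{F}{\sqrt p}\otimes I^{\otimes(R-r)},\qquad
B_{(r)}:=I^{\otimes(r-1)}\otimes\frac{F^T}{\sqrt p}\otimes I^{\otimes(R-r)},
\end{equation}
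where $\otimes$ is the Kronecker product and $I$ has size $\nu$. Finally, we set
\begin{equation}\label{eq:Phi}
\Phi:=\frac1\kappa\begin{pmatrix}\Phi_{(1)}\\ \vdots\\ \Phi_{(R)}\end{pmatrix},\qquad
B:=\kappa\,\big(B_{(1)},\dots,B_{(R)}\big),\qquad
\kappa^2:=\sum_{r=0}^{R-1}\Big(\frac{g\nu}{p^2}\Big)^{r}.
\end{equation}
The matrix $\Phi$ has $Rp^2\nu^{R-1}$ rows and $\nu^R$ columns.

\medskip
\noindent\textbf{Example.} Let $R=2$. The first level gives the estimate $B_{(1)}\Phi_{(1)}x=x-(E_0\otimes I)x$, and the entries of $E_0$ can be as large as $g/p$. The second level measures the missing vector $(E_0\otimes I)x$ along the other tensor factor. Adding the two estimates gives $x-(E_0\otimes E_0)x$. The interference is squared, while the number of measurements read for each component only grows from $p$ to $2p$.

\subsection{Control of the $\ell_1$ error via an expander}\label{sec:expander}
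The second block is a random sparse binary matrix, as in \cite{ber08}. Let
\[
h:=\lceil C_1\log\rho\rceil,\qquad s:=12h,\qquad q:=\lfloor m/(4s)\rfloor,
\]
where $C_1$ is a sufficiently large absolute constant. The matrix $H\in\{0,1\}^{sq,n}$ consists of $s$ groups of $q$ rows. Each column has a single $1$ in each group, and all these positions are uniform and independent.

\subsection{Summary of the design}\label{sec:summary}
\begin{enumerate}
\item Place copies of \eqref{eq:Phi} along a block diagonal, and delete the surplus columns of $\Phi$ and the corresponding rows of $B$. This preserves \eqref{eq:pair}. The parameters are chosen in Section \ref{sec:upper} so that the resulting $\Phi$ has $n$ columns and at most $m/2$ rows.
\item Stack $\Phi/\sqrt2$ and $H/\sqrt{2s}$. This takes at most $3m/4$ rows, and the columns have norm at most $1$. Add one row that brings every norm to $1$, and complete with null rows to obtain $\qA\in\R^{m,n}$.
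\item Given $\qy$, solve \eqref{eq:lp} and return the set $\{j:|\xs_j|>c/2\}$.
\end{enumerate}

\section{Analysis of the noise amplification}\label{sec:analysis}
We first relate \eqref{eq:Lambda} to support recovery. Then, we bound $\Lambda_k^+$ from above for the proposed design, and $\Lambda_k$ from below for all designs.

\subsection{From amplification to support recovery}
\begin{lemma}\label{lem:reduction}
Let $\qA\in\R^{m,n}$ and $2\leq k\leq n$.
\begin{itemize}
\item[(a)] If $\xt\in\X$ is consistent with the data, every solution of \eqref{eq:lp} satisfies $\|\xs-\xt\|_\infty\leq2\Lambda_k^+(\qA)\Delta$. In particular, thresholding at $c/2$ gives the support and the signs of $\xt$ whenever $\Delta<c/(4\Lambda_k^+(\qA))$.
\item[(b)] If $d\geq2c$ and $\Delta\geq c/\Lambda_k(\qA)$, there are two non-negative vectors in $\X$, with different supports, that are consistent with the same data.
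\end{itemize}
\end{lemma}
\begin{proof}
(a) The pair $(\xt,\|\xt\|_1)$ is feasible, so $\|\xs\|_1\leq t^\star\leq\|\xt\|_1\leq kd$. Let $w=\xs-\xt$, and let $S$ be the support of $\xt$. Since
\[
0\geq\|\xs\|_1-\|\xt\|_1\geq\|w_{S^c}\|_1-\|w_S\|_1,
\]
we have $w\in\cone$. Both $\qA\xs$ and $\qA\xt$ are within $\Delta$ of $\qy$, hence $\|\qA w\|_\infty\leq2\Delta$.

(b) By compactness, there is a $k$-sparse $w$ with $\|w\|_\infty=w_j=1$ for some $j$, and $\|\qA w\|_\infty=1/\Lambda_k(\qA)$. Let $S$ be a set of $k$ indices that contains its support. Define $x$ and $x'$, both null outside $S$, by $x_j=c$, $x'_j=0$, and
\[
x_i=d-c\max\{-w_i,0\},\qquad x'_i=d-c\max\{w_i,0\},\qquad i\in S\setminus\{j\}.
\]
Since $d\geq2c$, both vectors are non-negative and belong to $\X$. Their supports differ, $x-x'=cw$, and
\[
\|x\|_1+\|x'\|_1\geq c+(k-1)(2d-c)=kd+(k-2)(d-c)\geq kd .
\]
Therefore,
\[
\|\qA x-\qA x'\|_\infty\leq\Delta\leq(\Dy+\DA\|x\|_1)+(\Dy+\DA\|x'\|_1).
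\]
Hence, some point $\qy$ of the segment from $\qA x$ to $\qA x'$ satisfies \eqref{eq:op} for both vectors.
\end{proof}

\begin{remark}
The proof of (a) also applies to the $\ell_1$ stage of \cite{fos20} when it is given the correct signs, since its output satisfies \eqref{eq:op} and has $\ell_1$ norm at most $\|\xt\|_1$. Moreover, $Aw=(\qA\xs-\qy)-\delta_A\xs+\delta_y$ gives $\|Aw\|_\infty\leq2\Delta$. Thus, (a) holds with $\Lambda_k^+(A)$ as well. This covers the case in which the true matrix is designed and the decoder holds a perturbed copy.
\end{remark}

\subsection{Analysis of the proposed design}\label{sec:upper}
\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds whenever $k\geq1$, $\rho=n/m\geq2$, and $m\geq Ck\log\rho$.
\begin{itemize}
\item[(a)] For every integer $R\geq1$, there is a normalized $\qA\in\R^{m,n}$ with
\[
\Lambda_k^+(\qA)\leq(CR\rho)^{2R}\Big(k^{1/(2R)}+\frac{k}{\sqrt m}\Big).
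\]
\item[(b)] There is a normalized $\qA\in\R^{m,n}$ with
\[
\Lambda_k^+(\qA)\leq C(\log n)^{3/2}\Big(k^{1/3}+\frac{k}{\sqrt m}\Big).
\]
\end{itemize}
\end{theorem}

The proof rests on one lemma for each block.

\begin{lemma}\label{lem:tensor}
The matrices \eqref{eq:Phi} form an $(L,\eps)$-pair with $L=\kappa R\sqrt p$ and $\eps=(g/p)^R$.
\end{lemma}
\begin{proof}
Each column of $F$ has $p$ ones, and two distinct polynomials agree in at most $g$ points. Thus, $E_0$ has null diagonal and entries in $[-g/p,0]$. Since the set of polynomials is closed under the addition of constants, each row of $F$ has $\nu/p$ ones. Each column of $F^TF/p$ then sums to $\nu/p$, and so each column of $E_0$ has squared norm at most $(g/p)(\nu/p)$.

Column norms multiply under Kronecker products. Hence, the columns of $\Phi_{(r)}$ have squared norm at most $(g\nu/p^2)^{r-1}$, and those of $\Phi$ have norm at most $1$. Each row of $B_{(r)}$ has exactly $p$ non-zero entries, equal to $1/\sqrt p$, which gives the value of $L$. Finally, the sum
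\[
B\Phi=\sum_{r=1}^R E_0^{\otimes(r-1)}\otimes(I-E_0)\otimes I^{\otimes(R-r)}=I^{\otimes R}-E_0^{\otimes R}
\]
telescopes, and $\|E_0^{\otimes R}\|_{\max}\leq(g/p)^R$.
\end{proof}

The next lemma follows the argument of \cite{ber08}. We include the proof because we need the $\ell_\infty$ norm on the right-hand side.

\begin{lemma}\label{lem:expander}
If $\rho\geq2$ and $m\geq Ck\log\rho$, then, with probability at least $2/3$, the matrix $H$ of Section \ref{sec:expander} satisfies
\begin{equation}\label{eq:expander}
\|w\|_1\leq4k\|Hw\|_\infty\qquad\text{for all }w\in\cone .
\end{equation}
\end{lemma}
\begin{proof}
For $C$ large enough, we have $q\geq48ek$ and $q\geq m/(8s)$. In a list of $t$ distinct columns, call an entry $1$ a \emph{repeat} if an earlier column of the list has a $1$ in the same row. The number of repeats does not depend on the order of the list.

Reveal the $st$ ones in order. Each is a repeat with conditional probability at most $t/q$. For $t\leq2k$, the probability that some set of $t$ columns has at least $ht$ repeats is therefore at most
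\[
\binom nt\binom{12ht}{ht}\Big(\frac tq\Big)^{ht}
\leq\Big[\frac{12e^2n}{q}\Big(\frac{12et}{q}\Big)^{h-1}\Big]^t
\leq\big[96e^2\rho\,s\,2^{1-h}\big]^t\leq4^{-t},
\]
provided that $C_1$ is large enough. Summing over $t$, with probability at least $2/3$ every set of $t\leq2k$ columns has at most $st/12$ repeats. We assume this from now on.

Let $w\in\cone$. Sort the columns by decreasing $|w_j|$, and split them into consecutive sets $S_0,S_1,\dots$ of size $k$, the last one possibly smaller. Then $\|w\|_1\leq2\|w_{S_0}\|_1$. Let $\mathcal N$ be the set of rows in which some column of $S_0$ has a $1$, so that $|\mathcal N|\leq sk$. Give weight $|w_j|$ to each $1$ in column $j$. In each row $i\in\mathcal N$, the value $|(Hw)_i|$ is at least the weight of the first $1$ minus the weights of the others.

The ones of $S_0$ have total weight $s\|w_{S_0}\|_1$. For each $t\leq k$, the first $t$ columns contain at most $st/12$ repeats. By summation by parts, the repeats within $S_0$ have total weight at most $\frac s{12}\|w_{S_0}\|_1$.

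For $l\geq1$, the ones of $S_l$ that lie in rows of $\mathcal N$ are repeats in the list $S_0,S_l$. There are at most $sk/6$ of them, and each has weight at most $\|w_{S_{l-1}}\|_1/k$. Over all $l\geq1$, their total weight is at most $\frac s6\|w\|_1\leq\frac s3\|w_{S_0}\|_1$. Therefore,
\[
sk\|Hw\|_\infty\geq\sum_{i\in\mathcal N}|(Hw)_i|\geq\Big(1-\frac2{12}-\frac13\Big)s\|w_{S_0}\|_1\geq\frac s4\|w\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $H$ satisfying \eqref{eq:expander}. Let $(\Phi,B)$ be any $(L,\eps)$-pair in which $\Phi$ has $n$ columns and at most $m/2$ rows, and build $\qA$ as in step 2 of Section \ref{sec:summary}. By \eqref{eq:pairbound} and \eqref{eq:expander},
\begin{equation}\label{eq:stack}
\Lambda_k^+(\qA)\leq\sqrt2\,\big(L+4k\eps\sqrt s\big)\leq C\big(L+k\eps\sqrt{\log\rho}\big).
\end{equation}
It remains to choose the pair. The null pair $\Phi=0$, $B=0$ is always available, with $L=0$ and $\eps=1$.

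(a) Let
\[
K:=\min\{k,\sqrt m\},\qquad \sigma:=\lceil4R\rho\rceil,\qquad z:=K^{1/R}/\sqrt\sigma,\qquad Z:=(2\sigma^{3/2})^R .
\]
We claim that there is a pair with
\begin{equation}\label{eq:claim}
L\leq Zk^{1/(2R)},\qquad\eps\leq Z/K .
\end{equation}

\textbf{Case 1: $z<2\sigma$.} Then $K<Z$, and the null pair satisfies \eqref{eq:claim}.

\textbf{Case 2: $z\geq2\sigma$.} By Bertrand's postulate, there is a prime $p\in[z/2,z]$. Take $g=2$ and $\nu=\sigma p^2$, which is allowed because $\sigma\leq p$. Since $\nu^R\leq K^2\leq n$, at most $2n/\nu^R$ copies of \eqref{eq:Phi} are needed to cover $n$ columns. Their total number of rows is at most
\[
\frac{2n}{\nu^R}\,Rp^2\nu^{R-1}=\frac{2nR}{\sigma}\leq\frac m2 .
\]
Here $g\nu/p^2=2\sigma$, so $\kappa^2\leq(2\sigma)^R$. Lemma \ref{lem:tensor} gives
\[
L\leq R(2\sigma)^{R/2}k^{1/(2R)},\qquad\eps\leq(4/z)^R=(4\sqrt\sigma)^R/K .
\]
As $R\leq2^R$ and $\sigma\geq2$, these bounds imply \eqref{eq:claim}.

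We now insert \eqref{eq:claim} in \eqref{eq:stack}. The statement follows from $k/K\leq1+k/\sqrt m$, $\sigma\leq5R\rho$, and $\sqrt{\log\rho}\leq\rho^{R/2}$.

(b) Let $z:=\min\{k^{2/3},\sqrt{m/2}\}$. If $z<2$, then $k$ is bounded by an absolute constant, because $k\leq m$, and the null pair suffices. Otherwise, take a prime $p\in[z/2,z]$, $R=1$, $g=\lceil\log_2n\rceil$, and $\nu=p^{g+1}\geq n$. One copy of \eqref{eq:Phi} is enough, and it has $p^2\leq m/2$ rows. By Lemma \ref{lem:tensor},
\[
L=\sqrt p\leq k^{1/3},\qquad k\eps\leq\frac{2gk}{z}\leq C\log n\,\Big(k^{1/3}+\frac k{\sqrt m}\Big).
\]
The statement follows from \eqref{eq:stack}.
\end{proof}

\begin{remark}
The kernel of $B^T$ in \eqref{eq:Phi} is the $R$th tensor power of the kernel of $F$. Indyk and Szarek \cite{ind10} use tensor powers to build almost Euclidean subspaces of $\ell_1^n$. A similar trade-off, between sparsity $n^{1/R}$ and a loss exponential in $R$, appears there and in \cite{gur22}. In our setting, it is the decoder $B$ that must be sparse, while the columns of $\Phi$ spread their energy over $R$ scales.
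\end{remark}

\subsection{A lower bound for every design}\label{sec:lower}
\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, if $n\geq2m$ and $2\leq k\leq n$, every normalized $\qA\in\R^{m,n}$ satisfies
\[
\Lambda_k(\qA)\geq\frac1C\Big(\log k+\frac k{\sqrt m}\Big).
\]
\end{theorem}

We first show that a matrix with small $\Lambda_k$ must belong to an $(L,\eps)$-pair with small parameters. The tool is the partial coloring lemma of Lovett and Meka. The form below follows from their statement by letting its approximation parameter tend to zero.

\begin{lemma}[\cite{lov15}]\label{lem:lm}
Let $u_i\in\R^N$ and $\lambda_i\geq0$ be finitely many vectors and numbers with $\sum_ie^{-\lambda_i^2/16}\leq N/16$. Then there is $\chi\in[-1,1]^N$, with at least $N/2$ components equal to $\pm1$, such that $|u_i^T\chi|\leq\lambda_i\|u_i\|_2$ for all $i$.
\end{lemma}

If the $u_i$ are non-zero, $\sum_i\|u_i\|_2^2\leq N$, and $\lambda_i=14/\|u_i\|_2$, the inequality $e^{-t}\leq1/(et)$ gives
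\begin{equation}\label{eq:budget}
\sum_ie^{-\lambda_i^2/16}\leq\frac{16N}{196e}\leq\frac N{32}.
\end{equation}

The use of colorings to sparsify a linear combination is taken from work on the approximate Carath\'eodory problem \cite{dad18,rei22}. We do not need equal weights, so partial colorings suffice and no logarithm is lost.

\begin{lemma}\label{lem:dual}
Let $\qA$ be normalized, $k\geq65$, and $\Lambda:=\Lambda_k(\qA)<\infty$. Then there is $B\in\R^{n,m}$ such that $(\qA,B)$ is a $(\Lambda,\eps)$-pair with $\eps=224\Lambda/(k-1)$.
\end{lemma}
\begin{proof}
Let $v\in\R^n$ have exactly $M\geq k$ non-zero components. Put $\theta=2\|v\|_1/M$, and let $J$ be the set of indices with $0<|v_l|\leq\theta$. Then $N:=|J|\geq M/2\geq32$.

For each row $i$, let $u_i=(\qA_{il}v_l/\theta)_{l\in J}$. Since $\qA$ is normalized, $\sum_i\|u_i\|_2^2\leq N$. We discard the null $u_i$ and take $\lambda_i=14/\|u_i\|_2$ for the others. We also add $u_0=(|v_l|)_{l\in J}$ with $\lambda_0=0$. By \eqref{eq:budget} and $1\leq N/32$, Lemma \ref{lem:lm} applies.

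After a possible change of sign, at least $N/4$ components of the resulting $\chi$ equal $-1$. Replace $v_l$ with $(1+\chi_l)v_l$ for $l\in J$. The new support is contained in the old one and has at most $7M/8$ elements. The $\ell_1$ norm is unchanged, because $u_0^T\chi=0$. Each component of $\qA v$ changes by at most $14\theta=28\|v\|_1/M$.

We repeat this step until fewer than $k$ components are non-zero. The values of $1/M$ over all steps sum to at most $\frac1k\sum_{r\geq0}(7/8)^r=8/k$. Hence, for every $v$ there is a $(k-1)$-sparse $v'$, supported in the support of $v$, with
\[
\|\qA(v-v')\|_\infty\leq224\|v\|_1/(k-1).
\]

Now fix an index $j$ and any $w\in\R^n$. Apply the last bound to $v=w-w_je_j$, where $e_j$ is the $j$th coordinate vector. The vector $w_je_j+v'$ is $k$-sparse, and its $j$th component is $w_j$. Therefore,
\[
|w_j|\leq\Lambda\|\qA(w_je_j+v')\|_\infty\leq\Lambda\|\qA w\|_\infty+\eps\|w\|_1 .
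\]
The right-hand side is the support function, evaluated at $w$, of the compact convex set $\{\qA^Tb+f:\|b\|_1\leq\Lambda,\ \|f\|_\infty\leq\eps\}$. As $w$ is arbitrary, this set contains $e_j$. We take the corresponding $b^T$ as the $j$th row of $B$.
\end{proof}

The next lemma gives two obstructions to the existence of pairs. The first is the classical rank bound, also used in \cite{jud11a}. The second does not depend on the dimensions.

\begin{lemma}\label{lem:obstruction}
Let $(\Phi,B)$ be an $(L,\eps)$-pair with $\Phi\in\R^{m,n}$, $n\geq2m$, and $L>0$. Then
\begin{equation}\label{eq:obstruction}
\eps\geq\frac1{2\sqrt m}\qquad\text{and}\qquad\eps\geq\frac14\,6^{-4L-2}.
\end{equation}
\end{lemma}
\begin{proof}
By deleting columns of $\Phi$ and the corresponding rows of $B$, we may assume $n=2m$. Let $E=B\Phi-I$. This matrix acts as $-I$ on the kernel of $\Phi$, which has dimension at least $m$. Thus, $m\leq\|E\|_F^2\leq4m^2\eps^2$, where $\|\cdot\|_F$ is the Frobenius norm. This proves the first bound.

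For the second bound, we build a matrix $W$ that has large trace, has rows of controlled $\ell_1$ norm, and nearly annihilates $B$. Let $\beta_i=\|B_i\|_1$, so that $\sum_i\beta_i\leq nL$. If $\beta_i=0$, we delete the $i$th column of $B$ and the $i$th row of $\Phi$, which leaves $B\Phi$ unchanged. With $D=\mathrm{diag}(\beta_i)$, set
\[
U:=L^{-1/2}BD^{-1/2},\qquad V:=L^{1/2}D^{1/2}\Phi,\qquad G:=UU^T .
\]
Then $UV=I+E$. The rows of $G$ have $\ell_1$ norm at most $1$, because
\[
\sum_l|G_{jl}|\leq\frac1L\sum_i\frac{|B_{ji}|}{\beta_i}\sum_l|B_{li}|=\frac{\|B^j\|_1}L\leq1 .
\]
Hence, the eigenvalues of $G$ lie in $[0,1]$. At least $n/2$ of them vanish, since $G$ has rank at most $m$.

Let $N$ be the odd integer in $[4L,4L+2)$, and let $T_N$ be the Chebyshev polynomial of degree $N$. Since $T_N$ is odd,
\[
P(t):=\frac{T_N(\sqrt t)^2}{N^2\,t}
\]
is a polynomial in $t$. The identity $|T_N(\sin\vartheta)|=|\sin N\vartheta|$ gives $P(0)=1$ and $|T_N(u)|\leq\min\{1,N|u|\}$ on $[-1,1]$. Consequently, $P(t)\geq0$ and $\sqrt t\,P(t)\leq1/N$ on $[0,1]$. The magnitudes of the coefficients of $T_N$ sum to at most $(1+\sqrt2)^N$, so those of $P$ sum to at most $6^N$.

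Let $W:=P(G)$. By the properties above, $\tr\,W\geq n/2$, and the rows of $W$ have $\ell_1$ norm at most $6^N$. Hence,
\begin{equation}\label{eq:tr1}
\tr(WUV)=\tr\,W+\tr(WE)\geq\frac n2-n\,6^N\eps .
\end{equation}
On the other hand, $(WU)(WU)^T=GP(G)^2$ has eigenvalues at most $1/N^2$. Thus, every column of $WU$ has norm at most $1/N$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tr2}
\begin{split}
\tr(WUV)&=\sum_iV^i(WU)_i\leq\frac{\sqrt L}N\sum_i\sqrt{\beta_i}\,\|\Phi^i\|_2\\
&\leq\frac{\sqrt L}N\sqrt{nL}\,\|\Phi\|_F\leq\frac{nL}N\leq\frac n4 .
\end{split}
\end{equation}
Together, \eqref{eq:tr1} and \eqref{eq:tr2} give $6^N\eps\geq1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Lambda=\Lambda_k(\qA)\geq1$. If $k\leq64$ or $\Lambda=\infty$, the statement holds for a large enough $C$. Otherwise, Lemmas \ref{lem:dual} and \ref{lem:obstruction} give
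\[
\Lambda\geq\frac{k-1}{448\sqrt m}\qquad\text{and}\qquad k-1\leq896\,\Lambda\,6^{4\Lambda+2}.
\]
Since $\Lambda\geq1$, the second inequality implies $\log k\leq C\Lambda$.
\end{proof}

\begin{remark}\label{rem:euclid}
No bound on the Euclidean error can yield Theorem \ref{thm:upper}. Apply Lemma \ref{lem:lm} and \eqref{eq:budget} to the rows of any $k$ columns of a normalized $\qA$. We obtain a $k$-sparse $w$ with $\|w\|_2\geq\sqrt{k/2}$ and $\|\qA w\|_\infty\leq14$. Both $w$ and $-w$ are consistent with $\qy=0$ when $\Dy=14$. Hence, for any decoder, a bound $\|\xs-\xt\|_2\leq\Lambda\Dy$ valid for all $k$-sparse vectors requires $\Lambda\geq\sqrt k/20$, even if $\DA=0$.
\end{remark}

\section{The critical perturbation level}\label{sec:level}
We now translate the two theorems into bounds on $\Delta^\star$.

\begin{corollary}\label{cor:level}
Let $d\geq2c$, $k\geq3$, $\rho=n/m\geq2$, and $m\geq Ck\log\rho$. Then
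\begin{equation}\label{eq:converse}
\Delta^\star\leq\frac{Cc}{\log k+k/\sqrt m},
\end{equation}
and this remains true if $\xt$ is known to be non-negative. Moreover, the following bounds hold, and the decoder \eqref{eq:lp} achieves each of them.
\begin{itemize}
\item[(i)] If $\rho\leq k$, then
\[
\Delta^\star\geq\frac{c}{1+k/\sqrt m}\,\exp\Big(-C\sqrt{\log k\cdot\log(\rho\log k)}\Big).
\]
In particular, \eqref{eq:main} holds when $\rho=k^{o(1)}$.
\item[(ii)] If $\rho\leq\rho_0$ and $k\geq m^{1/2+\eta}$ with $\eta>0$, then $\Delta^\star\geq c\sqrt m/(C'k)$, where $C'$ depends only on $\rho_0$ and $\eta$.
\item[(iii)] For every $\rho\geq2$,
\[
\Delta^\star\geq\frac{c}{C(\log n)^{3/2}\,(k^{1/3}+k/\sqrt m)} .
\]
If $k\geq m^{3/4}$, this matches \eqref{eq:converse} up to a factor $C(\log n)^{3/2}$.
\end{itemize}
\end{corollary}
\begin{proof}
Inequality \eqref{eq:converse} follows from Lemma \ref{lem:reduction}(b) and Theorem \ref{thm:lower}. The other bounds follow from Lemma \ref{lem:reduction}(a) and Theorem \ref{thm:upper}.

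For (i), let $\ell=\log(\rho\log k)$, so that $\log2\leq\ell\leq2\log k$, and take $R=\lceil\sqrt{(\log k)/\ell}\,\rceil$. Then $\log(CR\rho)=O(\ell)$, and both $2R\log(CR\rho)$ and $(\log k)/(2R)$ are $O(\sqrt{\ell\log k})$.

For (ii), take $R=\lceil1/(2\eta)\rceil$. Since $k\leq m$, we have $k^{1/(2R)}\leq m^\eta\leq k/\sqrt m$.

For (iii), use Theorem \ref{thm:upper}(b), and note that $k^{1/3}\leq k/\sqrt m$ when $k\geq m^{3/4}$.
\end{proof}

Table \ref{tab} compares the orders of magnitude for fixed $\rho$ and $k=m^\alpha$, with $0<\alpha<1$. The critical level exceeds each of the other three by a power of $m$, for every such $\alpha$. Its exponent changes at $\alpha=1/2$. Additional measurements improve the tolerance in proportion to $\sqrt m$ until $m\approx k^2$, and by at most a factor $k^{o(1)}$ afterwards.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Result & Matrix & Order of $\Delta/c$\\
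\hline
\cite[Theorem 2]{fos20} & incoherent & at most $m^{-\alpha-1/2}$\\
\cite[Theorem 1]{ros10} & incoherent & $m^{-1/2}$\\
Euclidean bounds (Remark \ref{rem:euclid}) & any & at most $m^{-\alpha/2}$\\
Critical level (Corollary \ref{cor:level}) & designed & $m^{-\max\{0,\,\alpha-1/2\}+o(1)}$\\
\hline
\end{tabular}
\caption{Perturbation levels for exact support recovery, with fixed $n/m\geq2$ and $k=m^\alpha$.}
\label{tab}
\end{table}

\section{Conclusions}\label{sec:con}
For matrices with unit-norm columns, $d\geq2c$, $2\leq n/m\leq k^{o(1)}$, and $m\geq Ck\log(n/m)$, the largest entrywise perturbation compatible with exact support recovery is $c/(1+k/\sqrt m)$, up to a factor $k^{o(1)}$. A tensor design and one LP attain this level, and prior knowledge of the signs does not improve its order. The results are asymptotic, and the constants have not been optimized.

Three questions remain open. First, for fixed $n/m$ and $k\leq\sqrt m$, we only locate the best amplification between order $\log k$ and $\exp(O(\sqrt{\log k\,\log\log k}))$. Second, when $n/m$ grows as a power of $k$ and $k$ is polynomially smaller than $m^{3/4}$, our upper and lower bounds have different exponents. Third, our matrices are not Toeplitz, and we do not know which level can be reached by input design in the dynamic models of \cite{fos20}.

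\end{document}
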